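# LONG HIDDEN PATTERNS IN A RANDOM STRING: SUBGAUSSIAN BOUNDS, AND LINEAR VARIANCE AT SMALL DENSITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X$ count the occurrences of a word of length $m$ as a subsequence of $n$ i.i.d. letters. For every word with $m/n$ bounded away from, and below, the smallest letter probability, we prove a subgaussian bound for $\ln X$ on the scale $m/\sqrt n$. Our main result is a lower bound on the fluctuations for typical words when $m/n$ is small. If $m/n$ tends to a sufficiently small positive constant, the two bounds have the same order. The variance of $\ln\max(X,1)$ is then of order $n$, and the upper tail is Gaussian, up to constants, for deviations up to a small multiple of $n$.

## 1. INTRODUCTION

Let $\xi_1,\dots,\xi_n$ be i.i.d. letters from a finite alphabet, and let $w=w_1\cdots w_m$ be a word. The number of occurrences of $w$ as a subsequence of this text is

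$$X=\sum_{\alpha\in[n]^m_<}Y_\alpha,\qquad Y_\alpha:=\prod_{j=1}^m\mathbf 1[\xi_{\alpha_j}=w_j], \tag{1.1}$$

where $[n]^m_<$ is the set of increasing $m$-tuples in $\{1,\dots,n\}$.

For fixed $m$, most pairs of summands are independent. Flajolet, Szpankowski and Vallée [5] proved that $X$ is then asymptotically normal. Janson [7], whose paper was prompted by this example, obtained subgaussian tail bounds by covering the index set with independent subsets. Those bounds no longer control deviations of the size of the mean once $m\gg\ln n$.

Janson and Szpankowski [8] extended normality to $m=o(n^{1/3})$, and to $m=o(n^{2/5})$ for typical words. They also showed that a long constant word gives a log-normal count. For uniform binary strings with $m/n\to a\in(0,1/2)$, Jeong and Pernice [9] proved that $n^{-1}\ln X$ converges in probability, to a limit smaller than that of $n^{-1}\ln\mathbb EX$.

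How large are the fluctuations of $\ln X$ when $m$ is proportional to $n$ and the word is typical? Two analogies give different answers.

First, $X$ is the partition function of a directed polymer. The corresponding model with independent gamma weights, proposed in [9] as a proxy, has fluctuations of order $n^{1/3}$ in the parameter ranges treated in [3] and [13].

Second, $\ln X$ is a relative of the length of a longest common subsequence. For that length, Chvátal and Sankoff [2] conjectured a variance $o(n^{2/3})$, and Waterman [15] a linear one. Lember and Matzinger [11] proved linearity for strongly biased letters. For uniform letters, the average effect of changing a single letter vanishes by symmetry, and this makes lower bounds difficult in both problems.

We prove that at small densities the answer is $n^{1/2}$, for every letter distribution, including the uniform one. The reason is that a text whose composition is uneven on a certain intermediate scale contains fewer occurrences. An occurrence could compensate by placing similarly uneven parts of the word there, but we show that it is too rigid to do so.

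Section 2 gives the statements and Section 3 the proofs. Section 4 treats three examples, and Section 5 describes what remains open.

## 2. RESULTS

**Definitions.**

- The alphabet $A$ has at least two letters, $p_a:=\mathbb P(\xi_1=a)>0$, and $p_*:=\min_a p_a$.
- The *density* is $\varepsilon:=m/n$, where $m\ge1$.
- We put $\ln0:=-\infty$ and $\ln^+X:=\ln\max(X,1)$. We let $M$ be a median of $\ln X$.
- A *random word* has i.i.d. letters with distribution $(p_a)$, independent of the text. The *measure* of a set of words is its probability under this law.

In the statements below the word is fixed, and only the text is random. Positive constants $c,C$ may depend on $(p_a)$.

**Theorem 2.1.** *Let $0<\delta<1$, and suppose that $m\le(1-\delta)p_*n$ and $n\ge C$. Then, for every word $w$,*

$$\mathbb P(|\ln X-M|>t)\le2\exp\Bigl(-c\,\frac{nt^2}{m^2}\Bigr),\qquad 0\le t\le cm,$$

*and $\operatorname{Var}(\ln^+X)\le Cm^2/n$. The constants may depend also on $\delta$.*

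The main theorem goes in the opposite direction.

**Theorem 2.2.** *For every $\eta>0$ there is an $\varepsilon_0>0$, depending on $\eta$ and $(p_a)$, with the following property. Suppose that $\varepsilon\le\varepsilon_0$, and let*

$$\sigma:=\varepsilon^{\eta}\,\frac{m^2}{n^{3/2}}.$$

*Then the following hold for all words outside a set of measure at most $1/n$.*

(i) *For every real $x$,*
$$\mathbb P(x\le\ln X\le x+1)\le1/\sigma.$$

(ii) *If $m\ge n^{6/7}$, then*
$$\mathbb P(\ln X>M+t)\ge e^{-8}\exp(-t^2/\sigma^2),\qquad 0\le t\le\varepsilon^5m.$$

**Corollary 2.3.** *There is an $a_0>0$ such that the following holds. Suppose that $m/n\to a\in(0,a_0)$. For large $n$ and all words outside a set of measure at most $1/n$,*

$$cn\le\operatorname{Var}(\ln^+X)\le Cn,$$

$$\sup_x\mathbb P(x\le\ln X\le x+1)\le Cn^{-1/2},$$

$$ce^{-Ct^2/n}\le\mathbb P(\ln X>M+t)\le2e^{-ct^2/n},\qquad0\le t\le cn.$$

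*The constants may depend also on $a$.*

## 3. PROOFS

We use Bernstein's inequality, and Hoeffding's inequalities [6] for independent summands, martingales and sampling without replacement. We also use the following standard facts.

- *Daykin's inequality* [4]. For subsets $\mathcal B,\mathcal C$ of a finite distributive lattice, $|\mathcal B||\mathcal C|\le|\mathcal B\wedge\mathcal C|\,|\mathcal B\vee\mathcal C|$.
- *Hypercontractivity* [14, Chapter 10]. If $U$ is a sum of functions that each depend on at most $k$ of our independent letters, then $\|U\|_q\le C_q^k\|U\|_2$ for $q\ge2$.
- *Burkholder's inequality.* For martingale differences $D_l$ and $q\ge2$, $\|\sum D_l\|_q^2\le C_q\sum\|D_l\|_q^2$.
- *Binomial estimates.* Let $b(h,r):=\binom hr\rho^r(1-\rho)^{h-r}$ with $\rho\le1/2$. Then $b(h,r)\le C(1+r+\rho h)^{-1/2}$. Moreover, $b(h,r)\ge cr^{-1/2}$ if $1\le r\le h$, $\rho h\ge1$ and $r-\rho h=O(1)$.

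Extend the text to an infinite i.i.d. sequence, and let $F_k$ be the value of $\ln X$ for its first $k$ letters. Put $\tau_x:=\min\{k:F_k>x\}$ and $\bar\tau_x:=\mathbb E\tau_x<\infty$.

**Lemma 3.1.** *For every word, every real $x$ and every $k\ge1$,*

$$\mathbb P(F_k>x)\le e^{-2p_*^2(\bar\tau_x-k)_+^2/k},\qquad\mathbb P(F_k\le x)\le e^{-2p_*^2(k-\bar\tau_x)_+^2/k}.$$

*Proof.* For a string $u$, let $H(u)$ be the expected number of further letters needed to make $\ln X$ exceed $x$. After $ua$ we may wait for the next $b$, and extra letters never destroy an occurrence. Hence $H(ua)\le1/p_b+H(ub)$.

Thus each increment of the martingale $\mathbb E(\tau_x\mid\xi_1,\dots,\xi_k)$ lies, given the past, in an interval of length $1/p_*$. At time $k$ this martingale is at most $k$ if $F_k>x$, and exceeds $k$ otherwise. Apply Hoeffding's inequality. □

**Lemma 3.2.** *Suppose that $m\le(1-\delta)p_*n$. There are $c_0,C_0$, depending on $\delta$ and $(p_a)$, such that for every word, if $\sqrt n\le D\le c_0n$ and $|k-n|\le D$, then*

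$$\mathbb P(|F_k-M|>C_0\varepsilon D)\le2e^{-D^2/n}.$$

*Proof.* Taking $c_0$ small, we may assume that $n$ is large. Let $X(i,k)$ count the occurrences in $\xi_{i+1}\cdots\xi_k$. The coordinatewise minimum and maximum of two occurrences are again occurrences. Daykin's inequality therefore gives, for $0\le i\le k$,

$$X(0,k+d)\,X(i,k)\le X(0,k)\,X(i,k+d).$$

Put $G_k:=F_{k+d}-F_k$, with $G_k:=\infty$ if $F_k=-\infty$. By stationarity, $G_k$ is stochastically decreasing in $k$.

Let $q:=\lfloor(1-\delta)p_*/\varepsilon\rfloor\ge1$. Read the text until $q$ copies of $w_1$ have appeared, then until $q$ further copies of $w_2$ have appeared, and so on. This gives $q^m$ occurrences and takes at most $(1-\delta)n$ letters on average. Also, $F_n\le m\ln(e/\varepsilon)$ always. With $k_0:=\lceil(1-\delta/2)n\rceil$, Lemma 3.1 thus shows that $F_n-F_{k_0}\le Cm$ with probability at least $7/8$.

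Let $1\le d\le\delta n/10$ and $J:=\lfloor\delta n/(5d)\rfloor$. On this event the $J$ increments $G_{k_0},G_{k_0+d},\dots$ have sum at most $Cm$. Hence $J\,\mathbb P(G_k>u)\le J/8+Cm/u$ for $k\ge n-d$. For $u:=C\varepsilon d$, with a suitable $C$, we obtain

$$\mathbb P(G_n>u)\le\mathbb P(G_{n-d}>u)\le1/4.$$

It follows that $\mathbb P(F_{n+d}\le M+u)\ge1/4$ and $\mathbb P(F_{n-d}>M-2u)\ge1/4$. By Lemma 3.1,

$$\bar\tau_{M+u}\ge n+d-C\sqrt n,\qquad\bar\tau_{M-2u}\le n-d+C\sqrt n.$$

Take $d=\lceil C_1D\rceil$ with $C_1$ large, and apply Lemma 3.1 once more. □

*Proof of Theorem 2.1.* Use Lemma 3.2 with $k=n$ and $D=t/(C_0\varepsilon)$. If $D<\sqrt n$, the claim is trivial for small $c$. The variance bound follows by integration, because $|\ln^+X-M|\le n$ and $\mathbb P(|\ln X-M|>cm)\le2e^{-c'n}$. □

We turn to Theorem 2.2. We may assume that $\eta\le1/10$ and $\sigma>1$; the latter holds automatically in (ii). Then $n>\varepsilon^{-4}$. From now on $\varepsilon$ is sufficiently small, and

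$$T:=\varepsilon^{-\eta/2},\qquad s:=\lfloor\varepsilon^{-3/2}\rfloor,\qquad R:=\lceil T^{3/4}\varepsilon^{-2}\rceil,\qquad L:=\lceil T\varepsilon^{-3}\rceil,\qquad\Lambda:=T\sqrt R.$$

Note that $T\le\varepsilon^{-1/20}$ and $L\le n^{4/5}$.

A *box* consists of an interval of $h$ text positions, its *rows*, and an interval of $r\ge0$ word positions, its *columns*. When working in a box we number both from 1, and $X$ counts the occurrences of its subword in its subtext. Let $\mu$ be the uniform distribution on these occurrences, $\langle\cdot\rangle$ its mean, and $\mu_i$ the probability that row $i$ is used. Then $\sum_i\mu_i=r$, and deleting row $i$ multiplies $X$ by $1-\mu_i$.

We repeatedly use a *Markov property*. Condition on which columns are placed in a given interval of rows, or on the rows of two given columns. Then the enclosed part of the occurrence has the distribution $\mu$ of the corresponding smaller box.

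Let $\pi$ be the uniform distribution on $[h]^r_<$, and put

$$\rho:=r/h,\qquad K:=r^3/h^2,\qquad\varphi(a,b):=\mathbf 1[a=b]/p_a-1,$$

$$W:=\frac{X}{\binom hr\prod_jp_{w_j}}=\sum_\alpha\pi(\alpha)\prod_j\bigl(1+\varphi(\xi_{\alpha_j},w_j)\bigr).$$

A box is *sparse* if $h\le2L$ and $\rho\le C\varepsilon$, where $C$ may be any fixed constant. Then $K=O(T)$. A row is *inner* if the box has at least $s$ rows on each side of it.

In Lemmas 3.3–3.8 the word is random. An event is *very likely* if it fails with probability $O(\varepsilon^k)$ for every fixed $k$, uniformly over the boxes considered. We may thus intersect $\varepsilon^{-O(1)}$ such events. We write $U\prec v$ if $|U|\le\varepsilon^{-\gamma}v$ is very likely for every fixed $\gamma>0$. A set of occurrences is *negligible* if, very likely, its $\mu$-measure is at most $\varepsilon^{50}$.

The first estimate adapts the expansion used for weakly disordered polymers in [1].

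**Lemma 3.3.** *If $\rho\le1/2$ and $K\le\varepsilon^\gamma$ for some fixed $\gamma>0$, then $W-1\prec K^{1/4}$.*

*Proof.* Assume $r\ge1$. Expanding the product gives $W-1=\sum_{k\ge1}W_k$, where

$$W_k:=\sum_{\substack{i_1<\dots<i_k\\ j_1<\dots<j_k}}\pi(\alpha_{j_1}=i_1,\dots,\alpha_{j_k}=i_k)\prod_{l=1}^k\varphi(\xi_{i_l},w_{j_l}).$$

Each product is centred in each of its $2k$ letters, and different products involve different sets of letters. They are therefore orthogonal, with second moments $(|A|-1)^k$.

Put $(i_0,j_0):=(0,0)$ and $(i_{k+1},j_{k+1}):=(h+1,r+1)$. The coefficient above equals

$$\frac{\rho^k}{b(h,r)}\prod_{l=0}^kb(i_{l+1}-i_l-1,\,j_{l+1}-j_l-1)\le(C\rho)^k\sqrt r\prod_{l=0}^k(j_{l+1}-j_l)^{-1/2}.$$

For fixed columns the coefficients sum to 1, so the same bound holds for the sum of their squares. Now sum over the columns one at a time, using

$$\sum_{0<j<J}\bigl(j(J-j)\bigr)^{-1/2}\le4\le4\sqrt{r+1}\,J^{-1/2},\qquad J\le r+1.$$

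This gives $\mathbb EW_k^2\le(C\rho\sqrt r)^k=(C\sqrt K)^k$. By hypercontractivity, $\|W-1\|_q\le C_qK^{1/4}$ for each fixed $q$ and small $\varepsilon$. □

**Lemma 3.4.** *Fix $\gamma>0$. In a sparse box, let $\mathcal E\subseteq[h]^r_<$ be deterministic. Very likely $X>0$ and*

$$\mu(\mathcal E)\le\pi(\mathcal E)\exp\bigl(\varepsilon^{-\gamma}(1+K)\bigr).$$

*Proof.* If $K\le\varepsilon^{\gamma/2}$, then very likely $W\ge1/2$. Otherwise, cut both rows and columns into $k:=\lceil\varepsilon^{-\gamma/2}K\rceil$ intervals, as equally as possible. Lemma 3.3 applies to the $k$ diagonal boxes, of sizes $h_l\times r_l$ say. Hence, very likely,

$$W\ge2^{-k}\prod_lb(h_l,r_l)\ge(c/h)^k.$$

In both cases, the contribution $W\mu(\mathcal E)$ of $\mathcal E$ to $W$ has expectation $\pi(\mathcal E)$. Apply Markov's inequality. □

In particular, let $r'$ be the number of columns placed in a given interval of $h'\ge s$ rows of a sparse box. The set

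$$\bigl\{|r'-\rho h'|>T\sqrt{\varepsilon h'}\bigr\}\quad\text{is negligible}, \tag{3.1}$$

since its $\pi$-probability is at most $2e^{-cT^2}$. Outside this set, $r'=O(\varepsilon h')$.

**Lemma 3.5.** *For an inner row $i$ of a sparse box, $\mu_i-\rho\prec\varepsilon^{9/8}$.*

*Proof.* Condition on the columns placed in the rows $[i-s,i+s]$. By (3.1), we may assume that their density differs from $\rho$ by at most $T\varepsilon^{5/4}\le\varepsilon^{9/8}$. It therefore suffices to treat the central row of a sparse box with $h=2s+1$ and $r\ge1$.

With $\pi_{ij}:=\pi(\alpha_j=i)$, we have

$$\mu(\alpha_j=i)=\pi_{ij}\bigl(1+\varphi(\xi_i,w_j)\bigr)W^-_{ij}W^+_{ij}/W, \tag{3.2}$$

where $W^-_{ij}$ and $W^+_{ij}$ belong to the boxes before and after $(i,j)$. All three boxes have $K=O(\varepsilon^{3/2})$, so each of the three $W$'s differs from 1 by an amount $\prec\varepsilon^{3/8}$.

Further, $\sum_j\pi_{ij}=\rho$, and the binomial estimates give $\pi_{ij}\le C\rho/\sqrt r$. Thus $\sum_j\pi_{ij}^2\le Cr^{3/2}/h^2\le C\varepsilon^{9/4}$. Hoeffding's inequality for the letters of the word yields $\sum_j\pi_{ij}\varphi(\xi_i,w_j)\prec\varepsilon^{9/8}$. Now sum (3.2) over $j$. □

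**Lemma 3.6.** *Consider two sparse boxes with the same columns and with $h,h'\ge\varepsilon^{-3}$ rows, where $|h-h'|\le T^2\varepsilon^{-2}$. Then $\ln W-\ln W'\prec T^{1/2}$.*

*Proof.* Fix a small $\gamma>0$. Divide the rows of the first box into $O(T\varepsilon^{-\gamma})$ intervals with lengths of order $\varepsilon^{\gamma-3}$. For one interval $I$, write $W=\sum_ec_eW_e$. Here $e$ specifies the columns placed in $I$, $W_e$ belongs to the resulting box, and $c_e\ge0$ does not depend on the text in $I$.

By (3.1), very likely the terms with $O(\varepsilon|I|)$ columns make up at least half of $W$. By Lemma 3.3, very likely $1/2\le W_e\le2$ for all these terms. Thus resampling the text in $I$ very likely changes $\ln^+X$ by at most $\ln8$. Since $0\le\ln^+X\le2L$, this change is bounded in each $L^q$ norm. Burkholder's inequality gives

$$\ln^+X-\mathbb E(\ln^+X\mid w)\prec T^{1/2}, \tag{3.3}$$

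and the same holds for the second box.

It remains to compare the conditional means, which we denote by $a_h$ and $a_{h'}$. Deleting any fixed row leaves an i.i.d. text of length $h-1$. So $a_h-a_{h-1}$ is the conditional mean of the loss in $\ln^+X$, averaged over the deletion of each inner row. Very likely, the loss for row $i$ is

$$-\ln(1-\mu_i)=-\ln(1-\rho)+\frac{\mu_i-\rho}{1-\rho}+O\bigl((\mu_i-\rho)^2\bigr).$$

The last term is $\prec\varepsilon^{9/4}$ by Lemma 3.5. The numbers $\mu_i-\rho$ sum to zero over all rows. By (3.1), their average over the inner rows is therefore very likely $O(\varepsilon s/h)=O(\varepsilon^{5/2})$. The losses are bounded by $2L$, so these estimates pass to moments, and hence to conditional means. We obtain

$$a_h-a_{h-1}-\ln\frac{\binom hr}{\binom{h-1}r}\prec\varepsilon^{9/4}.$$

Sum this over at most $T^2\varepsilon^{-2}\le\varepsilon^{-9/4}$ values of $h$, and use (3.3). □

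Lemma 3.4 alone would give the next lemma with $T^{1/2}$ in place of $T^{1/4}$, which would just fail to suffice. The passage from concentration to a bound on transversal deviations follows an idea of Newman and Piza [12].

**Lemma 3.7.** *Fix $\gamma>0$. In a sparse box with $r\ge1$, let $j:=\lceil r/2\rceil$ and $y:=(h+1)j/(r+1)$. The set*

$$\bigl\{|\alpha_j-y|>\varepsilon^{-\gamma}T^{1/4}h/\sqrt r\bigr\}$$

*is negligible.*

*Proof.* Hoeffding's inequality for sampling without replacement gives

$$\pi\bigl(|\alpha_j-y|>uh/\sqrt r\bigr)\le Ce^{-cu^2}. \tag{3.4}$$

If $K\le T^{1/2}$, the result follows from Lemma 3.4.

Suppose that $K=h\rho^3>T^{1/2}$. Then $h\ge cT^{1/2}\varepsilon^{-3}$, $\rho\ge cT^{-1/6}\varepsilon$ and $h/\sqrt r\le CT^{7/12}\varepsilon^{-2}$. By Lemma 3.4 and (3.4) with $u=T$, we need only consider $\alpha_j=i$ with $|i-y|\le T^2\varepsilon^{-2}/2$.

Very likely there is a row $i'$ with $|i'-y|\le1/\varepsilon$ and $\xi_{i'}=w_j$. The binomial estimates give $\pi_{i'j}\ge c/h$. Divide (3.2) by the same identity for $i'$, and apply Lemma 3.6 on each side of column $j$. Very likely, for all the rows $i$ considered,

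$$\mu(\alpha_j=i)\le Ch\,\pi_{ij}\exp(\varepsilon^{-\gamma}T^{1/2}).$$

Now use (3.4) with $u=\varepsilon^{-\gamma}T^{1/4}$. □

We next define a measure of the unevenness of the text. Related block statistics are used in [10] and [9] to separate quenched and annealed free energies.

Choose a letter $a_*$ of probability $p_*$, and put $f(a):=\varphi(a,a_*)$. Then $\mathbb Ef(\xi_1)=0$ and $|f|\ge1$. For an interval $I$ of rows, define

$$V(y):=\sum_{i\in I}\Bigl(1-\frac{|y-i|}R\Bigr)_+f(\xi_i),\qquad y\in\mathbb R.$$

Let $V_i:=V(i)-f(\xi_i)$ if $i$ is an inner row and this number has modulus at most $\Lambda$. Otherwise let $V_i:=0$. Note that $V_i$ does not depend on $\xi_i$. Put

$$Q_I:=\sum_{i\in I}f(\xi_i)V_i.$$

A box with rows $I$ is *nice* if $X>0$ and

$$|\mu_i-\rho|\le\varepsilon^{11/10}\ \text{ for all inner }i,\qquad|Q_I|\le L, \tag{3.5}$$

$$\sum_{i\in I}f(\xi_i)V_i\mu_i\le-r+\varepsilon LT^{-1/10}. \tag{3.6}$$

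**Lemma 3.8.** *A sparse box with $L\le h\le2L$ is very likely nice. Moreover, $\mathbb EQ_I=0$ and $\mathbb EQ_I^2\le CLR$.*

*Proof.* By Hoeffding's inequality, $\max|V|\prec R^{1/2}$, and the Lipschitz constant of $V$ is $\prec R^{-1/2}$. In particular, the truncation at $\Lambda$ very likely has no effect. Without truncation, $Q_I$ is a quadratic form with second moment $O(LR)$. This gives the bound on $\mathbb EQ_I^2$ and, by hypercontractivity, $Q_I\prec\sqrt{LR}$. Each term of $Q_I$ has mean zero. Together with Lemma 3.5, this proves everything except (3.6).

For an occurrence $\alpha$, put $S(\alpha):=\sum_jf(w_j)V(\alpha_j)$. Since matched letters are equal,

$$\sum_{i\in I}f(\xi_i)\bigl(V(i)-f(\xi_i)\bigr)\mu_i=\langle S\rangle-\sum_jf(w_j)^2\le\langle S\rangle-r.$$

By (3.1), the rows that are not inner contribute $\prec\varepsilon s\sqrt R\le\varepsilon^{-8/5}$ to the left-hand side. It thus suffices to prove

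$$\langle S\rangle\prec\varepsilon LT^{-1/8}. \tag{3.7}$$

Set $\alpha_0:=0$ and $\alpha_{r+1}:=h+1$. We approximate $j\mapsto\alpha_j$ by polygons, for which $S$ is defined by the same formula. Start with the straight line. In each round, subdivide every segment that has interior columns at its middle column, using the true value of $\alpha$ there. After $O(\ln L)$ rounds we reach $\alpha$.

For the straight line, Hoeffding's inequality in the word gives $S\prec\sqrt{rR}$. Consider next a segment enclosing $h'$ rows and $r'$ columns, whose middle point is moved by $\Delta$. Conditionally on the text, the same inequality shows that the change in $S$ is

$$\prec\sqrt{r'}\,|\Delta|\,R^{-1/2}. \tag{3.8}$$

This holds simultaneously for the $L^{O(1)}$ possible segments and moves.

Let $\lambda:=\varepsilon^{-\gamma}T^{1/4}$. We claim that very likely, outside a set of $\mu$-measure at most $L\varepsilon^{50}$, all moves satisfy $|\Delta|\le C\lambda(h'+1)/\sqrt{r'}$. This is trivial when $r'\le C_2\lambda^2$, for any constant $C_2$. For larger segments we use Lemma 3.7 and the Markov property, inductively over the rounds. A move obeying that lemma increases the ratio $(r'+1)/(h'+1)$ by a factor at most $(1-3\lambda/\sqrt{r'})^{-1}$. Since $r'$ is at least halved in each round, the product of these factors is at most 2 if $C_2$ is large. So the boxes remain sparse, and the claim follows.

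The numbers $h'+1$ sum to at most $h+1$ in each round. By (3.8), and since always $|S|\le CLR$,

$$\langle S\rangle\prec\sqrt{\varepsilon LR}+LT^{1/4}R^{-1/2}.$$

Both terms are of order $\varepsilon LT^{-1/8}$, which proves (3.7). □

We return to the whole text, with a fixed word. For $d\le n$, fix a partition of $\{1,\dots,n\}$ into *$d$-blocks*, which are intervals with lengths in $[d,2d]$. An occurrence determines one box for each block. It *crowds* the block if it places more than $B\varepsilon d$ columns there. The constant $B$ is chosen in the next proof.

**Lemma 3.9.** *Let $L\le d\le n^{4/5}$ and $\kappa_d:=n(\ln d)^2/d^2$. Suppose that boxes whose rows form a $d$-block may be declared* faulty*, depending only on the text in that block, each with probability at most $d^{-20}$. With probability at least $1-n^{-3}e^{-4\kappa_d}$, we have $X>0$ and*

$$\bigl\langle\#\{d\text{-blocks that are crowded or have a faulty box}\}\bigr\rangle\le13n\ln d/d^2.$$

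*Proof.* Put $N:=\lceil6n\ln d/d^2\rceil$, $D:=2Nd$ and $H:=3N\ln d$. Then $H\ge N\ln(en/N)\ge\ln n$, so $\binom nN\le e^H$. Moreover,

$$H\ge18\kappa_d,\qquad D^2/n\ge8H,\qquad\varepsilon D\ge4H,\qquad D\le c_0n,$$

where we use Lemma 3.2 with $\delta=1/2$.

Fix a set of $N$ blocks, and let $X'$ count the occurrences that crowd all of them. Insert a fresh random letter after every row in these blocks. The new text is i.i.d., of length at most $n+D$.

For each occurrence counted by $X'$, with probability at least $3/4$, at least $p_*B\varepsilon D/4$ of its rows are followed by an equal fresh letter. Hence, with probability at least $1/2$, this holds for at least half of these occurrences. Each such row may be exchanged for its copy, and all the resulting occurrences are distinct. If $B$ is large, the new count is therefore at least $X'e^{(2C_0+1)\varepsilon D}$ with conditional probability at least $1/2$. By Lemma 3.2,

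$$\mathbb P\bigl(\ln X'>M-(C_0+1)\varepsilon D\bigr)\le4e^{-8H},\qquad\mathbb P(\ln X<M-C_0\varepsilon D)\le2e^{-8H}.$$

Thus, except with probability $6e^{-7H}$, the $\mu$-probability of crowding $N$ or more blocks is at most $e^{H-\varepsilon D}\le n^{-3}$.

Next, there are at most $\binom nN\binom{m+2N}{2N}\le(5n/N)^{3N}$ ways to choose $N$ blocks and $N$ column intervals in increasing order. Boxes in different blocks are faulty independently. So the probability that some occurrence has $N$ faulty boxes is at most $d^{6N}d^{-20N}\le e^{-4H}$.

Outside these events, the mean in the lemma is at most $2(N-1)+n^{-2}$. Finally, $6e^{-7H}+e^{-4H}\le n^{-3}e^{-4\kappa_d}$. □

*Proof of Theorem 2.2.*

*Step 1: the words.* Call column $j$ *bad* if there is a box starting at that column, with $L\le h\le2L$ and $1\le r\le B\varepsilon L$, that fails to be nice with conditional probability more than $L^{-20}$ given the word. By Lemma 3.8 and Markov's inequality, a column is bad with probability at most $L^{-10}$. This event depends only on $w_j,\dots,w_{j+L}$.

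By Chebyshev's inequality, the words with more than $m/L^2$ bad columns have measure at most $CL^{-5}/m\le1/n$. Fix any other word.

*Step 2: an identity.* Define $V_i$ separately in each $L$-block $I$, and put $Q:=\sum_IQ_I$. Let $\Phi(y):=1/(1+e^{-y})$. For real $x$, put

$$\theta:=\Phi(\ln X-x)=\frac X{X+e^x},\qquad P(x):=\mathbb E\theta,\qquad\psi(x):=-P'(x)=\mathbb E\,\theta(1-\theta).$$

Deleting row $i$ decreases $\theta$ by

$$\Delta_i=\theta(1-\theta)g(\mu_i),\qquad g(z):=\frac z{1-\theta z},$$

with $\Delta_i=0$ if $X=0$. Neither $\theta-\Delta_i$ nor $V_i$ depends on $\xi_i$. Consequently,

$$\mathbb E(Q\theta)=\mathbb E\sum_if(\xi_i)V_i\Delta_i. \tag{3.9}$$

*Step 3: a good event.* Fix $\kappa$ with $1\le\kappa\le\max(1,n/L^2)$. Let $d^*$ be the first of $L,2L,4L,\dots$ for which $\kappa_{d^*}\le\kappa$. Then $d^*\le n^{4/5}$, and $4\kappa_d\ge\kappa-1$ for all $d=2^kL\le d^*$.

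First apply Lemma 3.9 with $d=L$. Declare a box faulty if it has $r\le B\varepsilon L$, is not nice, and either has no columns or starts at a column that is not bad. An occurrence has at most $m/L^2$ nonempty boxes starting at bad columns. Let $\beta_I$ be the $\mu$-probability that $I$ is crowded or that its box is not nice. The conclusion of the lemma gives

$$\sum_I\beta_I\le Cn\ln L/L^2. \tag{3.10}$$

Next consider each $d=2^kL\le d^*$, and a box with $d\le h\le2d$ and $r\le B\varepsilon d$. Apply Lemma 3.2 to this box, with $D=\sqrt h\ln h$ and the lengths $h$ and $h-1$. Except with probability $d^{-20}$, no deletion of a single row decreases its $\ln X$ by more than $C\varepsilon\sqrt d\ln d$. Apply Lemma 3.9 again, now with the exceptional boxes as the faulty ones.

Put $\ell_i:=-\ln(1-\mu_i)$ and $u_d:=\ln2+C\varepsilon\sqrt d\ln d$. By the Markov property, $\ell_i\le u_d$ unless the $d$-block containing $i$ is crowded or has a faulty box with $\mu$-probability at least $1/2$. The conclusion of the lemma therefore gives

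$$\#\{i:\ell_i>u_d\}\le Cn\ln d/d,\qquad d=2^kL\le d^*. \tag{3.11}$$

Let $\mathcal G$ be the event that $X>0$ and (3.10)–(3.11) hold. Then $\mathbb P(\mathcal G^c)\le Cn^{-2}e^{-\kappa}$.

*Step 4: the sum in* (3.9). Assume $\mathcal G$. By the Markov property, (3.6) and (3.10),

$$\sum_if(\xi_i)V_i\mu_i\le-m+mT^{-1/10}+CL\Lambda\sum_I\beta_I\le-\tfrac34m. \tag{3.12}$$

Write $g(z)=z+g_2(z)$. On $[0,1/2]$ we have $0\le g_2(z)\le2z^2$ and $0\le g_2'(z)\le Cz$. For an $L$-block $I$, let $\rho_I\le B\varepsilon$ be the $\mu$-mean of the density of its box, where the density is counted as 0 if $I$ is crowded or the box is not nice. By (3.5),

$$|\mu_i-\rho_I|\le\varepsilon^{11/10}+\beta_I\qquad\text{for inner }i\in I.$$

Call an inner row *heavy* if $\mu_i>1/2$. This forces $\beta_I\ge1/4$, so there are at most $Cn\ln L/L$ heavy rows. For every inner row,

$$|g_2(\mu_i)-g_2(\rho_I)|\le C(\varepsilon^{21/10}+\beta_I)+g(\mu_i)\mathbf 1[i\text{ is heavy}].$$

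Also $|g_2(\rho_I)Q_I|\le C\varepsilon^2L$, because $\rho_I>0$ implies that some box with rows $I$ is nice. Apart from the heavy terms, replacing $\mu_i$ by $g(\mu_i)$ in (3.12) thus adds at most

$$C\varepsilon^2n+C\Lambda n\bigl(\varepsilon^{21/10}+\ln L/L\bigr)\le m/4.$$

Here we used $\Lambda\le CT^{11/8}/\varepsilon$ and $T\le\varepsilon^{-1/20}$. Hence, on $\mathcal G$,

$$\sum_if(\xi_i)V_i\Delta_i\le-\frac m2\theta(1-\theta)+C\Lambda\sum_{i\text{ heavy}}\Delta_i. \tag{3.13}$$

*Step 5: the heavy rows.* By (3.11), at most $C\sqrt{n\kappa_{d^*}}\le C\sqrt{n\kappa}$ rows have $\ell_i>u_{d^*}$. For these we use $\Delta_i\le\theta$. For the others we write

$$\Delta_i=\int_0^{\ell_i}\Phi'(\ln X-x-u)\,du.$$

Let $\nu(u)$ be the deterministic bound on the number of heavy rows with $\ell_i>u$ that is given by Step 4 and (3.11). Summing over the scales,

$$\int_0^{u_{d^*}}\nu(u)\,du\le C\sum_{d=2^kL}\frac{n\ln d}d\,\varepsilon\sqrt d\ln d\le CmL^{-1/2}(\ln L)^2.$$

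Now $\mathbb E\,\Phi'(\ln X-x-u)=\psi(x+u)$, and $\Lambda L^{-1/2}(\ln L)^2\to0$ as $\varepsilon\to0$. The expectation over $\mathcal G$ of the last term in (3.13) is therefore at most

$$C\Lambda\sqrt{n\kappa}\,P(x)+\frac m4\sup_{y\ge x}\psi(y). \tag{3.14}$$

*Step 6: a differential inequality.* The $Q_I$ are independent, centred and $O(L\Lambda)$, and $\mathbb EQ^2\le Cn\Lambda^2$. By Bernstein's inequality (or Chebyshev's if $\kappa=1$), $\mathbb P(|Q|>C\Lambda\sqrt{n\kappa})\le2e^{-2\kappa}$. The Cauchy–Schwarz inequality then gives

$$|\mathbb E(Q\theta)|\le C\Lambda\sqrt{n\kappa}\,\bigl(P(x)+e^{-\kappa}\bigr).$$

The event $\mathcal G^c$ contributes only $O(n\Lambda\,\mathbb P(\mathcal G^c))$ to (3.9) and to $m\psi(x)$. Combining (3.9), (3.13) and (3.14), we find

$$\frac m2\psi(x)\le C\Lambda\sqrt{n\kappa}\,\bigl(P(x)+e^{-\kappa}\bigr)+\frac m4\sup_{y\ge x}\psi(y).$$

Since $P$ is decreasing, we may take the supremum over $[x,\infty)$ and absorb the last term. With $\sigma_1:=m/(\Lambda\sqrt n)\ge cT^{5/8}\sigma$, this yields

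$$\psi(x)\le\frac{C\sqrt\kappa}{\sigma_1}\bigl(P(x)+e^{-\kappa}\bigr),\qquad1\le\kappa\le\max(1,n/L^2). \tag{3.15}$$

Taking $\kappa=1$ proves (i), because $\mathbb P(x\le\ln X\le x+1)\le6\psi(x)$ and $T$ is large.

For (ii) we have $n\ge\varepsilon^{-7}$, so $n/L^2$ is large. Put $\kappa(x):=1-\ln P(x)$. Since $P(M)\ge1/4$, we have $\kappa(M)<4$. As long as $\kappa(x)\le n/L^2$, (3.15) gives

$$\frac d{dx}\sqrt{\kappa(x)}\le\frac C{\sigma_1}\le\frac1{2\sigma}.$$

Hence $\kappa(M+t)\le8+t^2/\sigma^2$ for $0\le t\le\varepsilon^5m$. Indeed, in this range $t/\sigma\le\varepsilon^{4-\eta}\sqrt n$, so the bound stays below $n/L^2$.

In the same range, (3.15) gives $\psi\le C\Lambda(\varepsilon L)^{-1}P\le P/4$. Since $\theta\le2\theta(1-\theta)$ when $\ln X\le x$, we conclude that

$$\mathbb P(\ln X>x)\ge P(x)-2\psi(x)\ge\tfrac12e^{1-\kappa(x)}$$

for $x=M+t$. This proves (ii). □

*Proof of Corollary 2.3.* Take $\eta=1/10$ and $a_0:=\min(\varepsilon_0,p_*/2)$. Then $\sigma$ and $m/\sqrt n$ both have order $\sqrt n$, and only the lower bound on the variance needs comment. Theorem 2.1 gives $\mathbb P(X=0)\to0$. By Theorem 2.2(i), for large $n$, the variable $\ln^+X$ lies in any given interval of length $\sigma/4$ with probability at most $1/2$. Its variance is thus at least $c\sigma^2$. □

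## 4. EXAMPLES

**Example 4.1** (Two uniform binary strings). This is the null model of [9]. Theorem 2.1 applies at every density $a\in(0,1/2)$. For $a>1/2$ there is, with high probability, no occurrence at all.

For $a<a_0$, averaging Theorem 2.2(i) over the word gives

$$\mathbb P\bigl(|\ln X-x_n(w)|\le b_n\bigr)\to0\qquad\text{whenever }b_n=o(\sqrt n),$$

for every centring $x_n(w)$. In particular, there is no limit law on the scale $n^{1/3}$. The dependence between the weights $\mathbf 1[\xi_i=w_j]$ thus gives a fluctuation exponent different from the one found in [3] and [13], although these weights are pairwise independent.

**Example 4.2** (Words of intermediate length). Let $m=\lfloor n^\beta\rfloor$ with $3/4<\beta<1$. By Theorem 2.2(i), for typical words the fluctuations of $\ln X$ are at least $n^{2\beta-3/2-o(1)}$.

The usual scaling prediction for a polymer with independent weights is $(m^3/n^2)^{1/3}=n^{\beta-2/3}$. Our lower bound is larger when $\beta>5/6$, so that prediction fails for hidden patterns throughout $5/6<\beta<1$.

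**Example 4.3** (A constant word). Let $w=a\cdots a$, and let $N_a$ be the number of letters $a$ in the text. Then $X=\binom{N_a}m$. In the range of Theorem 2.1, $\ln X$ is asymptotically normal with variance of order $m^2/n$ [8, Theorem 2.4]. Hence the scale in Theorem 2.1 cannot be improved uniformly in the word.

## 5. FURTHER REMARKS

**Remark 5.1.** We have not proved the lower bounds for all densities below $p_*$. The proof needs $\mu_i$ to be small and nearly constant within a block, so that the function $g$ in Step 2 may be linearized. We expect the variance to be linear for uniform letters at every density $a\in(0,p_*)$.

**Remark 5.2.** The two theorems do not determine how the variance depends on the density. They place it between orders $\varepsilon^{4+2\eta}n$ and $\varepsilon^2n$, provided that $\sigma$ is large. We conjecture that, for typical words and $m\gg n^{5/6}$ at small density, the true order is $\varepsilon^4n=m^4/n^3$, and that $\ln X$ is asymptotically normal. This would agree with the log-normal behaviour conjectured in [8]. No limit law is proved here.

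**Remark 5.3.** Theorem 2.2(ii) concerns only the upper tail. In Step 5, rows whose deletion is very costly are handled by the bound $\Delta_i\le\theta$. The lower tail would require a bound in terms of $1-\theta$, which our argument does not provide.
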